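# A Quasi-Polynomial Approximation Scheme for the $n$-Period E Model with Bounded Slacks and Dependent Data

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Charnes and Kirby asked how to find optimal decision rules for an $n$-period chance-constrained problem when no analytic form is imposed on the rules. This paper shows how to compute nearly optimal ones when the conditional risk levels are prescribed and the slacks are bounded. The data may depend on one another over time in any manner.

## ABSTRACT

The $n$-period expectation-objective model is considered with prescribed conditional risk levels, a constant constraint matrix, and arbitrarily dependent right-hand sides and prices. Each of the $m$ constraints of its deterministic equivalent, nonnegativity included, is assumed to have a known bound on its slack. A randomized nonanticipative rule is constructed from conditional simulations of the future. With probability at least $1-\varepsilon$, it violates no constraint by more than the fraction $\delta$ of that bound. Its expected profit is at least the optimum over all rules, less $\varepsilon$ times a bound on the scale of the objective. It requires $\exp O((\delta^{-1}\log(m/\varepsilon))^8)$ simulations and deterministic convex programs, however the matrix is conditioned.

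The main step is a certainty-equivalence theorem. A rule that uses only conditional means attains the same profit guarantee, with the same probability bound, if the slack intervals are widened by a factor $O(\log(m/\varepsilon))$. For such rules the order $\log m$ cannot be improved.

## 1. INTRODUCTION

The problem of this paper is the E model of Charnes and Kirby [1] in its conditional form:

maximize

$$E(c_1^TX_1+\dots+c_n^TX_n)$$

subject to

$$P(A_{j1}X_1+\dots+A_{jj}X_j\le b_j\mid \mathcal F_j)\ge\bar\alpha_j,\qquad X_j\ge0,\qquad j=1,\dots,n. \tag{1}$$

The probabilities are taken row by row. Here $\mathcal F_j$ is the information available when $X_j$ is chosen, and $X_j$ may be any function of that information.

Charnes and Kirby replaced each chance constraint by a linear inequality whose right-hand side is a conditional fractile point. They then argued that optimal rules are piecewise linear functions of the fractile points and the earlier decisions. This would reduce the problem to a succession of deterministic ones. Their argument, however, optimizes separately at each sample point, and so does not respect the order in which information arrives. Example 2 below shows that the fractile points do not suffice in general, even when their conditional means are also supplied.

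Two questions remain. How much is lost by a rule that only solves deterministic problems built from point forecasts? And can the loss be made small without the exponential work of a scenario tree?

Both are answered here when every slack is confined to a known interval. Point forecasts suffice if the intervals are widened by a logarithmic factor, and this order is exact. A polylogarithmic number of nested rounds of simulation reduces the factor to any fixed number greater than 1. In both cases the constraints may fail on a set of probability $\varepsilon$, and a small additive loss of profit is allowed. The precise statement is Theorem 3. No independence, Markov property, or condition number is involved.

The levels $\bar\alpha_j$ are taken as given, as they are in Theorem 2 of [1]. The problem of choosing them is not treated. The scheme establishes an order of complexity, and its constants are far too large for direct use.

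## 2. AN EXAMPLE: HEATING OIL WITH LIMITED STORAGE

Consider a version of the problem of Charnes, Cooper, and Symonds [2]. Let $R_j$ be production, $D_j$ demand, and $k_j$ a random unit cost. Write $I_l=I_0+\sum_{j\le l}(R_j-D_j)$ for the inventory. The problem is:

minimize

$$E\sum_j k_jR_j$$

subject to

$$P(I_l\ge0\mid\mathcal F_l)\ge\bar\alpha,\qquad P(I_l\le W\mid\mathcal F_l)\ge\bar\alpha,\qquad 0\le R_l\le K. \tag{2}$$

If $\bar\alpha>1/2$, the two chance constraints confine cumulative production to a random interval of length at most $W$. Every slack is therefore bounded by the tank capacity $W$ or the refinery capacity $K$, however long the horizon.

The tolerance obtained below is $\delta W$ in each inventory row and $\delta K$ in each production row. It does not accumulate from period to period, although an inventory row contains up to $n$ decisions. The same holds with many products and shared facilities, and with demands and costs driven by a common weather process.

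## 3. EARLIER WORK ON MULTIPERIOD PROBLEMS

The admissible rules for the E model were examined further by Eisner, Kaplan, and Soden [3]. Garstka and Wets [4] exhibited the difficulties of prescribing a functional form for optimal rules. Later work on dynamic chance constraints, such as that of Guigues and Henrion [5], often fixes a class of rules in advance and optimizes within it.

Simon [6] and Theil [7] proved that conditional means are sufficient for unconstrained quadratic problems. For other problems, bounds on certainty-equivalent control have been obtained from the sensitivity of the deterministic solution; see Lin et al. [8] and Yan and Reiffers-Masson [9]. Theorem 1 below needs no sensitivity bound.

Sampling methods for general multiperiod problems have bounds that are exponential in the number of periods; see Shapiro and Nemirovski [10], Swamy and Shmoys [11], and Pflug and Pichler [12]. Leclère's bound [13] for stochastic dual dynamic programming is polynomial in the horizon but exponential in the state dimension.

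The closest results use nested simulation whose depth is not the number of periods. Chen and Goldberg [14] do this for optimal stopping, Zhang and Jaillet [15] for mirror descent, and Cetin et al. [16] for packing problems. That idea is adopted here. In [15] and [16] the work is governed by such quantities as Lipschitz constants, diameters, and column sparsity. To my knowledge, no earlier scheme has a quasi-polynomial bound for arbitrary matrices and dependent data with a simultaneous guarantee in every row.

The proofs borrow three further ideas.

- Comparing a greedy step with the step of an optimal solution is standard in online load balancing [17].
- Potentials for martingale inequalities come from Burkholder [18]. Running maxima appear in the pathwise inequalities of Acciaio et al. [19], and Foster, Rakhlin, and Sridharan [20] turned Burkholder's potentials into algorithms.
- Improving a coarse solver by gradient steps is the method of Sherman [21] and Adil et al. [22] for deterministic problems.

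## 4. THE $n$-PERIOD E MODEL WITH BOUNDED SLACKS

In problem 1 it is assumed that:

(a) The data are Borel functions of a *history* $\xi_1,\dots,\xi_{n+1}$ with values in Euclidean spaces, and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The law of the history is arbitrary and is not affected by the decisions.

(b) The matrices $A_{jl}$ are constant, and each $X_t$ has at least one component. The components of $\bar\alpha_j$ lie in $(0,1]$ and are $\mathcal F_j$-measurable.

(c) A *rule* is a vector $X=(X_1,\dots,X_n)$ in which $X_t$ is $\mathcal F_t$-measurable. A *randomized rule* may also use random seeds independent of the history.

Consider a row $a_iX\le b_i$ of period $j$, with level $\bar\alpha_i$. Its conditional fractile point is

$$q_i=\sup\{z:P(b_i\ge z\mid\mathcal F_j)\ge\bar\alpha_i\}.$$

The following is Lemma 1 of [1].

**Lemma 1.** *The chance constraint of row $i$ holds if and only if $a_iX\le q_i$.*

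*Proof.* The quantity $a_iX$ is known in period $j$. The function $z\mapsto P(b_i\ge z\mid\mathcal F_j)$ is nonincreasing and left continuous, so it is at least $\bar\alpha_i$ exactly when $z\le q_i$. ∎

The nonnegativity conditions are now counted among the rows, with $q_i=0$. Let $m$ be the total number of rows, so that $n\le m$. Let $w_i>0$ be given numbers, called *widths*. The problem to be solved is:

maximize

$$E\,c^TX$$

subject to

$$0\le q_i-a_iX\le w_i\quad\text{almost surely},\qquad i=1,\dots,m. \tag{3}$$

If the feasible decisions and the fractile points are bounded, the widths can be chosen so that the upper bounds are redundant. Problem 3 is then equivalent to problem 1. It is further assumed that:

(d) Problem 3 is feasible. Its optimal value is denoted by $V$. The $q_i$ have moments of all orders.

(e) A number $U>0$ is known with $U\ge\sum_l w^{(l)}(E c_l^2)^{1/2}$. Here $l$ runs over the scalar decision variables, and $w^{(l)}$ is the width of the nonnegativity row of variable $l$.

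(f) A simulator is available. Given $\xi_1,\dots,\xi_t$, it draws the rest of the history from its conditional law and reports $q$ and $c$.

An *operation* is one call of the simulator or the exact solution of one deterministic convex program with at most $m$ variables. The remaining arithmetic is polynomial per operation.

It is convenient to center and scale the rows. Put $r_i=2q_i/w_i-1$, let $B$ have rows $2a_i/w_i$, and write

$$S(X)=r-BX. \tag{4}$$

The constraints of problem 3 become $|S_i(X)|\le1$. The vector $r$ is $\mathcal F_n$-measurable. The matrix $B$ has full column rank, because of the nonnegativity rows.

Fix $p\ge2$ and let $p'=p/(p-1)$. For a random $m$-vector $Z$ write

$$\|Z\|=\Big(E\sum_i|Z_i|^p\Big)^{1/p},\qquad \|Z\|_*=\Big(E\sum_i|Z_i|^{p'}\Big)^{1/p'}.$$

All rules considered will have finite $p$th moments. Finally, let $L_t$ be the space of decision vectors whose blocks for periods before $t$ are zero. These are the changes of plan that are still possible in period $t$.

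## 5. MARTINGALE THEORY

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be a real martingale in $L^p$. Put $Z_0=0$ and $d_t=Z_t-Z_{t-1}$. Let $0=M_0\le M_1\le\dots\le M_n$ be adapted and in $L^p$. Then*

$$\sum_t E\,M_{t-1}^{p-2}d_t^2\le E\,M_n^{p-2}Z_n^2,\qquad \sum_tE|d_t|^p\le2^{p-1}E|Z_n|^p. \tag{5}$$

*Proof.* Put $W_t=M_t^{p-2}$, which is read as 1 if $p=2$. The martingale property gives $EW_{t-1}d_t^2=EW_{t-1}(Z_t^2-Z_{t-1}^2)$. For $t=1$ this holds because $Z_0=0$. Summation by parts gives

$$\sum_{t=1}^n W_{t-1}(Z_t^2-Z_{t-1}^2)=W_{n-1}Z_n^2-\sum_{t<n}(W_t-W_{t-1})Z_t^2\le W_nZ_n^2,$$

which proves the first inequality.

For the second, Clarkson's inequality for real numbers states that

$$\left|\frac{Z_t+Z_{t-1}}2\right|^p+\left|\frac{d_t}2\right|^p\le\frac{|Z_t|^p+|Z_{t-1}|^p}2 .$$

By Jensen's inequality, the first term has expectation at least $E|Z_{t-1}|^p$. Hence $E|d_t|^p\le2^{p-1}(E|Z_t|^p-E|Z_{t-1}|^p)$. Now sum over $t$. ∎

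The rules below use a penalty that remembers the largest deviation seen so far. For $\mu\ge0$ define

$$u(s,\mu)=\begin{cases}\mu^p+|s|^{2p}/\mu^p,&|s|<\mu,\\ 2|s|^p,&|s|\ge\mu.\end{cases}$$

**Lemma 3.** *The function $u$ is continuous. It is strictly convex and continuously differentiable in $s$, with derivative $u'$. With $\bar\mu=\max(\mu,|s|)$,*

$$\bar\mu^p\le u(s,\mu)=u(s,\bar\mu)\le2\bar\mu^p. \tag{6}$$

*If $|s|\le\mu$, then for every real $d$,*

$$u(s+d,\mu)\le u(s,\mu)+u'(s,\mu)d+2ep^2\mu^{p-2}d^2+2(p+1)^p|d|^p. \tag{7}$$

*Proof.* The two branches have the same value and slope at $|s|=\mu$. The assertions through relation 6 follow from the definition.

On each branch the second derivative is at most $4p^2\bar\mu^{p-2}$. The Taylor remainder in relation 7 is therefore at most $2p^2(\mu+|d|)^{p-2}d^2$. If $|d|\le\mu/p$, then $(\mu+|d|)^{p-2}\le e\mu^{p-2}$. Otherwise $\mu+|d|\le(p+1)|d|$. ∎

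**Lemma 4.** *Let $Y$ be a random $m$-vector and $\mathcal H$ a $\sigma$-field. Let $\widetilde Y$ be the average of $\nu$ conditionally independent draws from the conditional law of $Y$ given $\mathcal H$. Then*

$$\|\widetilde Y-E(Y\mid\mathcal H)\|_*\le4\nu^{-1/p}\|Y\|_* .$$

*Proof.* The inequality of von Bahr and Esseen [23] states that $E|\sum V_l|^a\le2\sum E|V_l|^a$ for independent centered variables and $1\le a\le2$. Apply it conditionally to each coordinate, with $a=p'$. Then use $\|Y-E(Y\mid\mathcal H)\|_*\le2\|Y\|_*$. ∎

## 6. DECISION RULES BASED ON POINT FORECASTS

In this section $(\mathcal F_t)$ may be any filtration, $B$ any matrix of full column rank, and $r$ any $\mathcal F_n$-measurable vector in $L^p$.

Let $f_t=E(r\mid\mathcal F_t)$. Let $g_1,\dots,g_n$ be adapted price vectors in $L^{p'}$. The *forecast rule with prices $g_t$* keeps a plan $x_t$ for the entire horizon and a vector $M_t$ of past deviations. It starts from $x_0=0$, $f_0=0$, $M_0=0$. In period $t$ it takes $x_t$ to be the solution of:

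maximize

$$g_t^Tx-2\sum_i u\big((f_t-Bx)_i,\,M_{t-1,i}\big)$$

subject to

$$x\in x_{t-1}+L_t. \tag{8}$$

It carries out block $t$ of $x_t$. It then sets

$$S_t=f_t-Bx_t,\qquad M_{t,i}=\max(M_{t-1,i},|S_{t,i}|).$$

The resulting rule is $X=x_n$, and $|S_i(X)|\le M_{n,i}$.

By Lemma 3 and the rank of $B$, problem 8 has a unique solution, which is continuous in the data. Comparison with $x=x_{t-1}$ and Young's inequality bound $|x_t|^p$ by a constant times

$$|x_{t-1}|^p+|f_t|^p+|M_{t-1}|^p+|g_t|^{p'}.$$

By induction, $x_t$ and $M_t$ are adapted and in $L^p$.

### Theorem 1

*Let $X^*$ be any rule in $L^p$. Put $x_t^*=E(X^*\mid\mathcal F_t)$ and $x_0^*=0$. The forecast rule satisfies*

$$E\sum_tg_t^T(x_t-x_{t-1})-\|M_n\|^p\ \ge\ E\sum_tg_t^T(x^*_t-x^*_{t-1})-(6p)^p\|S(X^*)\|^p. \tag{9}$$

*In particular, if $c\in L^{p'}$ and $g_t=E(c\mid\mathcal F_t)$, then*

$$Ec^TX-\|S(X)\|^p\ \ge\ Ec^TX^*-(6p)^p\|S(X^*)\|^p. \tag{10}$$

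*Proof.* Put $Z_t=f_t-Bx_t^*$ and $d_t=Z_t-Z_{t-1}$. Then $Z_0=0$, and $Z_t=E(S(X^*)\mid\mathcal F_t)$ for $t\ge1$. Define

$$\Phi_t=\sum_iu(S_{t,i},M_{t,i}),\qquad S_0=0,\qquad \Phi_0=0.$$

By relation 6, $\Phi_t$ also equals $\sum_iu(S_{t,i},M_{t-1,i})$.

The blocks of $X^*$ for periods before $t$ are $\mathcal F_{t-1}$-measurable. Hence $x_t^*-x_{t-1}^*\in L_t$, and the point $x=x_{t-1}+x_t^*-x_{t-1}^*$ is feasible in problem 8. At this point $f_t-Bx=S_{t-1}+d_t$. Optimality of $x_t$ therefore gives

$$2\Phi_t-g_t^T(x_t-x_{t-1})\le2\sum_iu(S_{t-1,i}+d_{t,i},M_{t-1,i})-g_t^T(x^*_t-x^*_{t-1}).$$

Apply relation 7 to the right-hand side. The linear terms have expectation zero. For $t\ge2$ this is because their coefficients are $\mathcal F_{t-1}$-measurable, and for $t=1$ it is because $u'(0,0)=0$.

Write $H=\|M_n\|$ and $\sigma^*=\|S(X^*)\|$. Let $G$ and $G^*$ denote the first terms on the left and right of relation 9. Sum over $t$, apply Lemma 2 to each row, and use Hölder's inequality. Since $E\Phi_n\ge H^p$, the result is

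$$2H^p-G\le-G^*+4ep^2H^{p-2}(\sigma^*)^2+2(2p+2)^p(\sigma^*)^p.$$

According as $H\ge2\sqrt e\,p\sigma^*$ or not, the middle term on the right is at most $H^p$ or at most $(2\sqrt e\,p\sigma^*)^p$. Also $2p+2\le3p$, and

$$(2\sqrt e)^p+2\cdot3^p\le6^p\qquad(p\ge2).$$

Relation 9 follows.

If $g_t=E(c\mid\mathcal F_t)$, then $Eg_t^T(x_t-x_{t-1})=Ec^T(x_t-x_{t-1})$, and the same holds for $x^*$. The sums telescope, which gives relation 10. ∎

For $c=0$, relation 10 says that conditional means determine a rule whose deviations are within a factor $6p$ of the smallest possible, in the norm $\|\cdot\|$. The factor does not depend on $n$, $m$, $B$, or the law of the history.

## 7. DECISION RULES BASED ON SIMULATION

The constant $(6p)^p$ will now be reduced to 3, at the price of an additive 1. The forecast rule is used repeatedly to find directions of improvement. Its prices are simulated marginal costs of the rule constructed so far.

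Suppose that $c=B^Ty$, where $y$ is a known function of the history and $\|y\|_*\le Q$. Put

$$\eta=\frac1{2880p^4},\qquad \zeta=12p\eta,\qquad \Lambda=2p^2\zeta^{2-p},\qquad \gamma=1-\frac\eta2,$$

$$\Theta=nQ+(2n)^p,\qquad \nu=\left\lceil\left(\frac{8n(p+Q)}\zeta\right)^p\right\rceil,\qquad T=\left\lceil\frac2\eta\ln(4\Theta)\right\rceil.$$

Randomized rules $X^0,\dots,X^T$ are defined in succession. Each level $k$ has its own independent seed for each period $t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the seeds of all levels for periods up to $t$.

*Level 0.* Start with $x_0=0$. In period $t$, draw one completion of the history and let $r^{(t)}$ be its vector $r$. Choose $x_t\in x_{t-1}+L_t$ to minimize $\sum_i|(r^{(t)}-Bx)_i|^p$. Put $X^0=x_n$.

*Level $k+1$.* Write $S=S(X^k)$ and define

$$Y_i=\tfrac12y_i+p|S_i|^{p-2}S_i.$$

The vector $Y$ is a function of the history and the seeds of levels at most $k$.

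In period $t$, draw $\nu$ independent completions. Each keeps the history and the lower-level seeds through period $t$. It draws the later history from the simulator and the later lower-level seeds afresh. Evaluate $Y$ on each completion, and let $\widetilde Y_t$ be the average.

Now run the forecast rule for the filtration $(\mathcal G_t)$, with $r$ replaced by 0 and with prices $g_t=B^T\widetilde Y_t/\Lambda$. Call the result $\Delta$, and put $X^{k+1}=X^k+\Delta$.

*The final rule.* This is the convex combination

$$X=\frac1{2-\gamma^T}\Big(X^T+\frac\eta2\sum_{k<T}\gamma^{T-1-k}X^k\Big).$$

Each decision uses only information that is available in its own period.

### Theorem 2

*Suppose that $c=B^Ty$ with $\|y\|_*\le Q$. The randomized rule $X$ just defined requires at most $2n(3n\nu)^T$ operations along any history. For every rule $X^*$ in $L^p$,*

$$Ec^TX-\|S(X)\|^p\ \ge\ Ec^TX^*-3\|S(X^*)\|^p-1. \tag{11}$$

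*Proof.* Let $C_k$ be the number of operations needed to evaluate levels 0 through $k$ along one history. Then $C_0\le2n$ and $C_{k+1}\le C_k+n\nu(C_k+1)+n$. Induction gives the stated count.

Define the concave functional

$$\varphi(X)=\tfrac12Ec^TX-\|S(X)\|^p.$$

Write $\varphi_k=\varphi(X^k)$ and $\sigma_k=\|S(X^k)\|$. Write $\varphi^*$ and $\sigma^*$ for the corresponding quantities of $X^*$. The proof has three parts.

*The initial rule.* Let $X^{*(t)}$ and $Z^{(t)}$ be the values of $X^*$ and $S(X^*)$ on the completion drawn in period $t$ at level 0. Each completion has the law of the history, so $\|Z^{(t)}\|=\sigma^*$.

The completions drawn in periods $t-1$ and $t$ agree through period $t-1$. Hence $X^{*(t)}-X^{*(t-1)}\in L_t$. Adding this vector to $x_{t-1}$ is a feasible choice in period $t$, and it changes the residual by $Z^{(t)}-Z^{(t-1)}$. The norm of the residual therefore grows by at most $2\sigma^*$ per period.

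In period 1 the choice $X^{*(1)}$ has residual norm $\sigma^*$. Also $r^{(n)}=r$. Thus $\sigma_0\le(2n-1)\sigma^*$. Since $c^T(X^*-X^0)=y^T(S(X^0)-S(X^*))$, it follows that

$$\varphi^*-\varphi_0\le nQ\sigma^*+(2n\sigma^*)^p\le\Theta\big((\sigma^*)^p+1\big). \tag{12}$$

*One improvement.* Fix $k$ and put $\rho=\max(\sigma_k,\sigma^*,1)$. Then $\|Y\|_*\le(p+Q)\rho^{p-1}$. The seeds of levels above $k$ are independent of the history and the lower-level seeds. Lemma 4 therefore gives

$$\|\widetilde Y_t-E(Y\mid\mathcal G_t)\|_*\le\frac{\zeta\rho^{p-1}}{2n}. \tag{13}$$

Let $x_t$ be the plans of the forecast rule that produces $\Delta$, and let $D=\|M_n\|$ for that rule. Thus

$$\|B\Delta\|\le D,\qquad \|B(x_t-x_{t-1})\|\le2D.$$

Apply relation 9 with the comparison rule $\Delta^*=\eta(X^*-X^k)$. This rule has $\|B\Delta^*\|\le2\eta\rho$, so its plans satisfy $\|B(x_t^*-x_{t-1}^*)\|\le4\eta\rho$. Note that $6p\cdot2\eta=\zeta$. After multiplication by $\Lambda$, relation 9 gives

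$$E\sum_t\widetilde Y_t^TB(x_t-x_{t-1})\ \ge\ E\sum_t\widetilde Y_t^TB(x^*_t-x^*_{t-1})+\Lambda D^p-2p^2\zeta^2\rho^p.$$

Replace $\widetilde Y_t$ by $E(Y\mid\mathcal G_t)$ on both sides. The two sums become $EY^TB\Delta$ and $EY^TB\Delta^*$. By relation 13 the total error is at most

$$\zeta\rho^{p-1}(D+2\eta\rho)\le\zeta\rho^{p-1}D+\zeta^2\rho^p.$$

The vector $B^TY$ is the gradient of $\varphi$ at $X^k$. Concavity gives

$$EY^TB\Delta^*\ge\eta(\varphi^*-\varphi_k).$$

Taylor's formula and the inequalities of Hölder and Minkowski give

$$\varphi_{k+1}-\varphi_k\ge EY^TB\Delta-\tfrac12p^2(\rho+D)^{p-2}D^2.$$

Combining these estimates,

$$\varphi_{k+1}-\varphi_k\ge\eta(\varphi^*-\varphi_k)-(2p^2+1)\zeta^2\rho^p+\Lambda D^p-R,$$

where

$$R=\zeta\rho^{p-1}D+\tfrac12p^2(\rho+D)^{p-2}D^2.$$

Since $\zeta\le1/p$, one has $1+\tfrac12p^2(1+\zeta)^{p-2}\le1+\tfrac12ep^2\le2p^2$. There are two cases.

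- If $D\le\zeta\rho$, then $R\le2p^2\zeta^2\rho^p$.
- If $D>\zeta\rho$, substituting $D/\zeta$ for $\rho$ gives $R\le2p^2\zeta^{2-p}D^p=\Lambda D^p$.

In either case the total loss is at most $5p^2\zeta^2\rho^p=\eta\rho^p/4$. Hence

$$\varphi_{k+1}\ge(1-\eta)\varphi_k+\eta\varphi^*-\frac\eta4\big(\sigma_k^p+(\sigma^*)^p+1\big). \tag{14}$$

*Averaging.* Define the concave functional

$$\psi(X)=\tfrac12\big(Ec^TX-\|S(X)\|^p\big).$$

Then $\psi(X^k)=\varphi_k+\tfrac12\sigma_k^p$. Put $\beta=((\sigma^*)^p+1)/4$. Relation 14 can be written

$$\varphi_{k+1}+\frac\eta2\psi(X^k)\ge\gamma\varphi_k+\eta(\varphi^*-\beta).$$

Multiply by $\gamma^{T-1-k}$ and sum over $k<T$. Then use $\varphi_T\le\psi(X^T)$ and the concavity of $\psi$. This gives

$$(2-\gamma^T)\psi(X)\ge\gamma^T\varphi_0+2(1-\gamma^T)(\varphi^*-\beta).$$

By relation 12, $\varphi_0\ge\varphi^*-4\Theta\beta$. By the choice of $T$, $4\Theta\gamma^T\le1$. Consequently $\psi(X)\ge\varphi^*-2\beta$. Multiplication by 2 gives relation 11. ∎

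## 8. NEARLY OPTIMAL DECISION RULES FOR THE E MODEL

The preceding inequalities control a $p$th moment. When $p$ is logarithmic in $m/\varepsilon$, they control all the rows at once. Probabilities and expectations below include the seeds.

### Theorem 3

*Assume (a) through (e), and let $0<\varepsilon\le1/2$.*

*(i) Assume also (f), and let $0<\delta\le1$. There is an explicit randomized rule $X$ such that*

$$Ec^TX\ge V-\varepsilon U$$

*and*

$$P\big(-\delta w_i\le q_i-a_iX\le(1+\delta)w_i\ \text{ for all } i\big)\ge1-\varepsilon.$$

*It requires $\exp O\big((\delta^{-1}\log(m/\varepsilon))^8\big)$ operations along any history, with an absolute implied constant.*

*(ii) Let $p=1+\lceil\ln(2m/\varepsilon^2)\rceil$. There is a rule $X$ such that $Ec^TX\ge V-\varepsilon U$ and*

$$P\big(|S_i(X)|\le48p\ \text{ for all } i\big)\ge1-\varepsilon.$$

*It solves one convex program per period. Apart from $U$, its only information about the history and its law is the sequence of conditional means of $q$ and $c$.*

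*Proof.* For part (i), take $p=1+\lceil\delta^{-1}\ln(8m/\varepsilon^2)\rceil$ and $\kappa=4$. For part (ii), take the stated $p$ and $\kappa=(6p)^p$. In both cases put $\theta=\kappa m/(\varepsilon U)$.

In part (i), apply Theorem 2 to the prices $\theta c$. These can be written as $B^Ty$ by putting $y_i=-\theta w^{(l)}c_l/2$ on the nonnegativity row of variable $l$, and $y_i=0$ on the other rows. Then $\|y\|_*\le\theta U/2$, so one may take $Q=2m/\varepsilon$.

In part (ii), apply Theorem 1 with $g_t=\theta E(c\mid\mathcal F_t)$.

Let $X^*$ be feasible in problem 3, so that $\|S(X^*)\|^p\le m$. Write $\sigma=\|S(X)\|$. Relation 11 or relation 10 gives

$$\theta Ec^TX-\sigma^p\ge\theta Ec^TX^*-\kappa m. \tag{15}$$

Dropping $\sigma^p$ and taking the supremum over $X^*$ proves the bound on profit.

The difference between $X$ and $X^*$ in variable $l$ is $w^{(l)}/2$ times the difference between $S(X)$ and $S(X^*)$ in the corresponding nonnegativity row. The Cauchy–Schwarz inequality therefore gives

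$$Ec^T(X-X^*)\le\tfrac12U(\sigma+1).$$

Substitution in relation 15 yields

$$\sigma^p\le\kappa m\Big(1+\frac{\sigma+1}{2\varepsilon}\Big).$$

If $\sigma\ge1$, this implies $\sigma^{p-1}\le2\kappa m/\varepsilon$. If $\sigma<1$, the same bound is immediate.

Put $\lambda=(2\kappa m/\varepsilon^2)^{1/(p-1)}$. Then $(\sigma/\lambda)^{p-1}\le\varepsilon$, and Markov's inequality gives

$$P\big(\max_i|S_i(X)|>\lambda\big)\le(\sigma/\lambda)^p\le\varepsilon.$$

In part (i), $\lambda\le e^\delta\le1+2\delta$. By Eq 4 this gives the asserted bounds on the slacks. Moreover $\ln n$ and $\ln Q$ are $O(p)$. Hence $T=O(p^6)$ and $\ln(3n\nu)=O(p^2)$, which gives the count of operations.

In part (ii), $p\ge4$, and so

$$\lambda\le e(6p)^{p/(p-1)}\le6e\cdot24^{1/3}p<48p.\qquad∎$$

The tolerance $\delta w_i$ applies to the nonnegativity rows as well as to the others. It can be removed when the problem has a margin of feasibility.

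**Corollary 1.** *Assume (a) through (f). Suppose that some feasible rule has slack at least $\tau w_i$ in every row, almost surely, for a known $\tau>0$. Let $0<\beta\le1$ and $0<\varepsilon\le1/2$. Then there is a randomized rule with*

$$Ec^TX\ge V-(\beta+\varepsilon)U,\qquad P(a_iX\le q_i\ \text{ for all } i)\ge1-\varepsilon.$$

*It requires $\exp O\big((\beta^{-1}\tau^{-1}\log(m/\varepsilon))^8\big)$ operations. In each original chance constraint it satisfies $P(a_iX\le b_i)\ge E\bar\alpha_i-\varepsilon$.*

*Proof.* Put $\delta=\beta\tau$. Replace every $q_i$ by $q_i-\delta w_i$, and keep the widths. The proof of Theorem 3 did not use the value of $q_i$ in the nonnegativity rows, so it applies to the tightened problem.

Let $X^\circ$ be the rule with the margin, and let $X^*$ be any feasible rule. Then $(1-\beta)X^*+\beta X^\circ$ is feasible in the tightened problem. Its profit is at least $Ec^TX^*-\beta U$. Theorem 3(i) now gives the displayed assertions and the count.

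The event $a_iX\le q_i$ is known in the period of row $i$. On this event, Lemma 1 gives conditional reliability at least $\bar\alpha_i$. Taking expectations proves the last assertion. ∎

Two remarks concern the inconsistent sample points discussed in Section 8 of [1].

First, the proof of Theorem 3 uses only that $E|S_i(X^*)|^p\le1$ for each row. Feasibility in (d) can therefore be replaced by the existence of such a rule, with $V$ the best profit among such rules. In this form the theorem covers unbounded data, for which no rule may be consistent everywhere.

Second, the rule of Theorem 3(i) does not earn an appreciable profit on its exceptional set. There $p\ge4$ and $\sigma\le3$, so variable $l$ has $L^4$ norm at most $2w^{(l)}$. By Hölder's inequality, a set of probability at most $\varepsilon$ contributes at most $2U\varepsilon^{1/4}$ to $E|c^TX|$.

## 9. EXAMPLES

The first example shows that the quadratic certainty equivalent cannot replace problem 8. The second shows that the logarithm in Theorem 3(ii) is necessary. In both examples $c=0$, and the variables are shifted to lie in $[-1,1]$.

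### Example 1

Take one period and $k$ variables, with rows

$$S_0=\sqrt k-k^{-1/2}\sum_lX_l,\qquad S_l=X_l\quad(l=1,\dots,k).$$

The choice $X_l=1$ is feasible. Minimization of $\sum_iS_i^2$ gives instead $X_l=1/2$ and $S_0=\sqrt k/2$. Least squares can therefore require the intervals to be widened by a factor of order $\sqrt m$.

### Example 2

This construction adapts the usual example of a bounded martingale with a large transform; compare [18].

Take a binary tree of depth $2k$, with one row for each leaf. For an internal node $v$, let $h_v$ be the vector equal to $1$ on the leaves below its first child, $-1$ on the leaves below its second child, and $0$ elsewhere.

Independent fair signs $s_0,\dots,s_{2k-1}$ select a path $v_0,\dots,v_{2k}$ from the root, with $+1$ selecting the first child. There are $k$ periods, and $\mathcal F_t=\sigma(s_0,\dots,s_{2t-1})$. Each node $v$ of depth $2t-1$ carries a decision $X_v$, made in period $t$. The leaf rows, which all belong to the last period, are

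$$S(X)=\frac12\sum_{j\text{ even}}s_jh_{v_j}-\sum_vX_vh_v.$$

Each variable also has the row $X_v$. Thus $4^k\le m\le2\cdot4^k$.

Consider the rule $X^*$ that puts $X_{v_{2t-1}}=s_{2t-1}/2$ and sets all other variables to zero. Its leaf rows are $\frac12\sum_j(-1)^js_jh_{v_j}$. A leaf that departs from the path at an even step has value $-1/2$. A leaf that departs at an odd step has value $1$, and the last node of the path has value $0$. Hence $X^*$ is feasible.

The conditional means $f_1,\dots,f_t$ depend only on $s_0,\dots,s_{2t-2}$. Let $X$ be any rule whose decision in period $t$ depends only on these means and on independent seeds. The rule may be designed with full knowledge of the law of the history. It will be shown that

$$P\big(\max_i|S_i(X)|\le\lambda\big)\le\frac{6\lambda+2}k. \tag{16}$$

Write $z_t=X_{v_{2t-1}}$, and let $Z_t$ be the average of $S(X)$ over the leaves below $v_{2t}$. Only the proper ancestors of $v_{2t}$ contribute to this average. Therefore

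$$Z_0=0,\qquad Z_t=Z_{t-1}+\tfrac12-s_{2t-1}z_t.$$

Call step $t$ *admitted* if all earlier steps are admitted, $|Z_{t-1}|\le\lambda$, and $|z_t|\le2\lambda+\frac12$. Let $J$ be the number of admitted steps.

Both $z_t$ and the admission of step $t$ are determined by $s_0,\dots,s_{2t-2}$ and the seeds. The sign $s_{2t-1}$ is independent of these, so $EZ_J=EJ/2$. Since $Z_J\le3\lambda+1$, it follows that $EJ\le6\lambda+2$.

If every $|S_i(X)|$ is at most $\lambda$, then every $|Z_t|$ is at most $\lambda$. All $k$ steps are then admitted. Markov's inequality gives relation 16.

A success probability of $1/2$ thus requires $\lambda\ge(k-4)/12$, which is of order $\log m$. This matches Theorem 3(ii) for fixed $\varepsilon$. It also shows that the rule of Theorem 3(i) must use more about the future than the conditional means of the data.

The same example shows that the order $p$ in Theorem 1 is exact. For any such rule in $L^p$, one has $\|S(X)\|\ge EZ_k=k/2$, whereas $\|S(X^*)\|\le(2\cdot4^k)^{1/p}$. With $k=\lceil p/2\rceil$ the ratio is at least $p/23$.
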